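# The Price of Not Tuning a Rerandomization Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Mahalanobis, Ridge, PCA and Euclidean Rerandomization all accept a treatment assignment when a quadratic form in the covariate mean differences is small. Which of them is most precise, and with which tuning parameter, depends on outcomes that have not yet been observed. We ask what it costs to avoid the choice. With $d$ covariates, we construct one quadratic form whose asymptotic variance is, for every outcome, no larger than that of any of these methods run at acceptance probability $\alpha$ with any tuning. Its acceptance probability is at least $\alpha^{H_d}$, where $H_d=1+1/2+\cdots+1/d$. The bound holds for every $d$, $\alpha$ and covariance matrix, and no acceptance rule improves the exponent. We also find the optimal exponent for any collection of candidate covariate subspaces. For fixed $\alpha$, the expected number of draws is polynomial in $d$, whereas the Mahalanobis distance needs exponentially many for the same guarantee. If the acceptance probability must stay at $\alpha$, an explicit quadratic form secures a fraction $(1+o(1))/\sqrt{\log d}$ of the best-tuned variance reduction for every outcome, and this is optimal.*

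## 1 Introduction

An experimenter who has measured covariates can discard poorly balanced treatment assignments before the experiment begins. Morgan and Rubin (2012) formalized this practice, called rerandomization, using the Mahalanobis distance. That criterion spreads its effort evenly over all directions of the covariate space, so it achieves little in any one of them when covariates are numerous. Ridge Rerandomization (Branson and Shao, 2021) and PCA Rerandomization (Zhang et al., 2024) instead favor the leading principal components, to a degree set by a tuning parameter.

Schindl and Branson (2024) place these methods in a common framework of quadratic forms $\mathbf v^T\mathbf A\mathbf v$. They add the Euclidean distance and powers of the covariance matrix to the list, and they propose a rule for choosing the number of principal components. Their theory and simulations show that the ranking of the methods changes with the relationship between covariates and outcomes. No design with the same acceptance probability can match all of them. However, a design that discards more assignments might. How many more must it discard to be at least as precise as the method that would have been chosen in hindsight?

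We answer this question in three parts. First, we show that acceptance probability $\alpha^{H_d}$ suffices to match all of these methods at acceptance probability $\alpha$, and that the harmonic number $H_d$ is the best possible exponent. Second, we extend the result to arbitrary collections of covariate subspaces, where the optimal exponent comes from a count of dimensions. Third, we study many covariates at a fixed $\alpha$. We find the exact polynomial rate at which the number of draws grows. We also find the best guarantee available to an experimenter who will not make any additional draws.

Our results have two limitations. They concern the large-sample normal model of Li et al. (2018), so limits in $d$ or $\alpha$ are taken after the limit in the sample size. They also compare variances, and we do not claim the same ordering for every quantile of the estimator. Within this model, the main inequalities have no remainder term.

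Section 2 gives notation and Section 3 reviews earlier comparisons of rerandomization methods. Section 4 states the results, Section 5 works through examples, and Section 6 concludes. Proofs are in the supplementary material.

## 2 Notation

Let $\widehat\tau$ be the difference-in-means estimator of the average treatment effect $\tau$ among $n$ units. Let $\widehat{\boldsymbol\tau}_{\mathbf X}\in\mathbb R^d$ be the vector of covariate mean differences. Under complete randomization and the regularity conditions of Li et al. (2018), $\sqrt n\,\widehat{\boldsymbol\tau}_{\mathbf X}$ has a limit $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. Write $\boldsymbol\Sigma=\boldsymbol\Gamma\boldsymbol\Lambda\boldsymbol\Gamma^T$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_d>0$. We work with the standardized principal components
$$\mathbf Z=\boldsymbol\Lambda^{-1/2}\boldsymbol\Gamma^T\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_d).$$

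A *scheme* is an even measurable function $\phi:\mathbb R^d\to[0,1]$, which gives the probability of accepting an assignment with imbalance $\mathbf Z$. Its acceptance probability, assumed positive, and the covariance of $\mathbf Z$ after acceptance are
$$\pi(\phi)=\mathbb E[\phi(\mathbf Z)],\qquad \mathbf N_\phi=\mathbb E[\phi(\mathbf Z)\mathbf Z\mathbf Z^T]/\pi(\phi).$$

Li et al. (2018) show that, for regular acceptance regions including those given by quadratic forms, $\sqrt n(\widehat\tau-\tau)$ converges in law to $\varepsilon+\mathbf b^T\mathbf Z$ conditioned on acceptance. Here $\varepsilon$ is normal and independent of $\mathbf Z$. The vector $\mathbf b$ is determined by the linear projection of the potential outcomes on the covariates, and it can take any value. The reduction in asymptotic variance relative to complete randomization is therefore
$$\Delta_{\mathbf b}(\phi)=\mathbf b^T(\mathbf I_d-\mathbf N_\phi)\mathbf b .$$
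We say that $\phi$ *dominates* $\psi$ if $\Delta_{\mathbf b}(\phi)\ge\Delta_{\mathbf b}(\psi)$ for every $\mathbf b$, that is, if $\mathbf N_\phi\preceq\mathbf N_\psi$.

The *quadratic form with weights* $\boldsymbol\eta\in[0,\infty)^d\setminus\{\mathbf 0\}$ accepts when $Q=\sum_j\eta_jZ_j^2\le a$, for some $a>0$. In the original coordinates its matrix is $\mathbf A=\boldsymbol\Gamma\,\mathrm{diag}(\eta_j/\lambda_j)\boldsymbol\Gamma^T$. By sign symmetry, $\mathbf N_\phi$ is then diagonal with entries
$$\nu_j=\mathbb E[Z_j^2\mid Q\le a].$$

Throughout, $\alpha\in(0,1)$ and $q_k$ is the $\alpha$-quantile of $\chi^2_k$. We write
$$g_k(a)=\frac{\mathbb P(\chi^2_{k+2}\le a)}{\mathbb P(\chi^2_k\le a)},\qquad v_k=g_k(q_k),\qquad \delta_k=1-v_k .$$
Thus $v_k$ is the variance factor of Mahalanobis Rerandomization with $k$ covariates, and $kv_k=\mathbb E[\chi_k^2\mid\chi_k^2\le q_k]$. Finally, $\mathbf P_V$ is the orthogonal projection onto a subspace $V$, $\Phi$ is the standard normal distribution function, and $m_\alpha=\Phi'(\Phi^{-1}(\alpha))/\alpha$.

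## 3 Review of Rerandomization Methods

### 3.1 Ordered Quadratic Forms

We call a quadratic form *ordered* if $\eta_1\ge\cdots\ge\eta_d$. Let $\mathcal O_\alpha$ be the set of ordered forms with acceptance probability $\alpha$. It contains each method in Table 1, for every value of its tuning parameter. It also contains each of them restricted to the top $k$ principal components.

| Method | $\eta_j$ | Reference |
|---|---|---|
| Mahalanobis | $1$ | Morgan and Rubin (2012) |
| Ridge, $\lambda\ge0$ | $\lambda_j/(\lambda_j+\lambda)$ | Branson and Shao (2021) |
| PCA, $1\le k\le d$ | $\mathbb 1(j\le k)$ | Zhang et al. (2024) |
| Euclidean | $\lambda_j$ | Schindl and Branson (2024) |
| $\mathbf A=\boldsymbol\Sigma^c$, $c\ge0$ | $\lambda_j^{1+c}$ | Schindl and Branson (2024) |

*Table 1: Weights of common rerandomization methods.*

### 3.2 Existing Comparisons

Earlier optimality results compare schemes at a common acceptance probability. Liu et al. (2023) show that the Bayes scheme for a prior on the outcome coefficients is a quadratic form, and they identify Mahalanobis, Ridge and PCA Rerandomization as Bayes schemes. Lu et al. (2023) show that an optimally weighted Euclidean distance on orthogonalized covariates improves on the tiers of Morgan and Rubin (2015). Their weights use outcome information. Schindl and Branson (2024) show that the Euclidean distance minimizes the worst-case regret over a ball of coefficients as $\alpha\to0$.

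The closest work on domination is Zhong and Rubin (2024). They show that admissible criteria for finitely many balance scores threshold a nonnegative combination of the scores. They also show that, under mild conditions, imposing a separate threshold on each score is asymptotically inadmissible. This explains why the optimal schemes below are quadratic forms. Our contribution is to determine the acceptance probability at which one scheme can dominate an entire family, a quantity that to our knowledge has not been studied.

The obvious way to dominate $\mathcal O_\alpha$ is to tighten the Mahalanobis threshold. This is expensive: Wang and Li (2022) show that Mahalanobis Rerandomization has a vanishing effect unless its acceptance probability is exponentially small in $d$.

## 4 Rerandomization without Tuning

### 4.1 Dominating Every Ordered Quadratic Form

Although $\mathcal O_\alpha$ is infinite when $d\ge2$, dominating it amounts to $d$ constraints.

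**Proposition 1.** *Every form in $\mathcal O_\alpha$ has $\nu_j\ge v_j$ for all $j$, and PCA Rerandomization with $j$ components has $\nu_j=v_j$. Hence a scheme $\phi$ that dominates $\mathcal O_\alpha$ satisfies $(\mathbf N_\phi)_{jj}\le v_j$ for all $j$. When $\mathbf N_\phi$ is diagonal, these inequalities are also sufficient.*

In words, the $j$th principal component must be balanced as well as it would be if there were only $j$ covariates. Let $\pi_d(\alpha)$ be the supremum of $\pi(\phi)$ over all schemes, quadratic or not, that dominate $\mathcal O_\alpha$. Our main result identifies an optimal scheme and its cost.

**Theorem 1.** *Let $d\ge1$ and $\alpha\in(0,1)$. The convex function*
$$\mathbf w\longmapsto\mathbb E\Big[\Big(1+\sum_{j=1}^dw_j(v_j-Z_j^2)\Big)_+\Big]\tag{1}$$
*has a minimizer $\mathbf w^*$ on $[0,\infty)^d$. The scheme that accepts when*
$$\sum_{j=1}^dw_j^*Z_j^2\le1+\sum_{j=1}^dw_j^*v_j$$
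*is an ordered quadratic form, dominates $\mathcal O_\alpha$, and has acceptance probability $\pi_d(\alpha)$. Furthermore,*
$$\alpha^{H_d}\ \le\ \pi_d(\alpha)\ \le\ \Big(2\alpha\,e^{\sqrt{2\log(1/\alpha)}}\Big)^{H_d}.\tag{2}$$
*In particular, $\log\pi_d(\alpha)/(H_d\log\alpha)\to1$ as $\alpha\to0$, uniformly in $d$.*

The weights depend only on $d$ and $\alpha$, so they can be computed before any data are seen. The design is an ordinary quadratic form, and the inference procedures described by Schindl and Branson (2024) apply to it unchanged. The guarantee includes comparison with a ridge penalty or a number of components selected using the potential outcomes.

The lower bound in (2) rests on a comparison between ellipsoids and balls of lower dimension. We match the two by their *mean slack* $\theta=\mathbb E[a-Q\mid Q\le a]$, the average margin by which an accepted assignment passes. For the ball $\{\chi^2_k\le q\}$ the mean slack is $\Theta_k(q)=q-kg_k(q)$, which increases from $0$ to $\infty$.

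**Proposition 2.** *Consider a quadratic form with weights $\boldsymbol\eta$ and mean slack $\theta$. Suppose that $\eta_j>0$ and that at least $k$ weights are greater than or equal to $\eta_j$. If $q$ solves $\eta_j\Theta_k(q)=\theta$, then $\nu_j\le g_k(q)$.*

To see where the harmonic number comes from, measure cost by the logarithm of the expected number of draws. When $\alpha$ is lowered slightly, PCA Rerandomization with $j$ components divides the extra cost equally among them. Proposition 2 implies that the optimal scheme can keep pace on its $j$th component for at most this share, which is $1/j$ of the extra cost. The shares sum to $H_d$.

### 4.2 Other Families of Candidates

An experimenter may also be unsure which covariates to include, and the candidate sets need not be nested. A set of $k$ covariates corresponds to a $k$-dimensional subspace $V\subseteq\mathbb R^d$. Mahalanobis Rerandomization on $V$ accepts when $\|\mathbf P_V\mathbf Z\|_2^2\le q_k$.

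Let $\mathcal V$ be any nonempty collection of nonzero subspaces. For a scheme $\psi$, let $E_s(\psi)$ be the span of the eigenvectors of $\mathbf N_\psi$ with eigenvalue at most $s$. We call $\psi$ *adapted* to $\mathcal V$ if, for each $s\in(0,1)$, the subspace $E_s(\psi)$ is zero or belongs to $\mathcal V$. For example, Mahalanobis Rerandomization on a member of $\mathcal V$ is adapted.

Let $r_k$ be the dimension of the span of all members of $\mathcal V$ of dimension at most $k$, with $r_0=0$. Define
$$h(\mathcal V)=\sum_{k=1}^d\frac{r_k-r_{k-1}}{k}.$$

**Theorem 2.** *For every $\mathcal V$ and $\alpha$, there is a positive semi-definite quadratic form with acceptance probability at least $\alpha^{h(\mathcal V)}$ that dominates every scheme $\psi$ adapted to $\mathcal V$ with $\pi(\psi)\ge\alpha$.*

*Conversely, suppose $\phi$ dominates Mahalanobis Rerandomization at acceptance probability $\alpha$ on every $V\in\mathcal V$. Then $\pi(\phi)\le C_{\mathcal V}\,\alpha^{h(\mathcal V)}$, where $C_{\mathcal V}$ does not depend on $\alpha$.*

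The spans of the top $k$ principal components give $h=H_d$. The collection of all subspaces gives $h=d$, which is the exponent needed to match every scheme, including the oracle that knows $\mathbf b$. Thus, committing to an ordering of the directions lowers the exponent from $d$ to about $\log d$.

For a short list of candidates there is a further bound that requires no structure.

**Proposition 3.** *For any schemes $\psi_1,\dots,\psi_L$, there is a positive semi-definite quadratic form (possibly zero) that dominates all of them and has acceptance probability at least $\prod_i\pi(\psi_i)$.*

Simply imposing all of the criteria does not give domination. Take $d=2$ and intersect the Mahalanobis region with the PCA region for $k=1$. As $\alpha\to0$, the intersection becomes a thin strip along a diameter of a small disc. The variance of $Z_2$ is then asymptotic to $q_2/3$, compared with $q_2/4$ under the Mahalanobis criterion alone.

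### 4.3 Many Covariates

Theorem 1 shows that at most $\alpha^{-1}d^{\log(1/\alpha)}$ draws are needed on average. The next result gives the exact polynomial rate for fixed $\alpha$, and attains it without solving (1).

**Theorem 3.** *Fix $\alpha\in(0,1)$. As $d\to\infty$,*
$$\pi_d(\alpha)=d^{-m_\alpha^2/2+o(1)}.$$
*With a suitable threshold, the form with weights $\eta_j=\delta_j/v_j$ dominates $\mathcal O_\alpha$ and attains this rate. In contrast, for every $d$, Mahalanobis Rerandomization can dominate $\mathcal O_\alpha$ only if its acceptance probability is at most $\exp(-d\delta_1^2/4)$.*

### 4.4 Variance Reduction at a Common Acceptance Probability

Now suppose that the acceptance probability must remain $\alpha$. Let $\rho(\phi)$ be the smallest $\rho\ge0$ such that
$$\Delta_{\mathbf b}(\psi)\le\rho\,\Delta_{\mathbf b}(\phi)\qquad\text{for all }\mathbf b\in\mathbb R^d\text{ and }\psi\in\mathcal O_\alpha,$$
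with $\rho(\phi)=\infty$ if there is none. For every outcome, $\phi$ obtains at least a fraction $1/\rho(\phi)$ of the variance reduction of the best ordered form. Define
$$D=\frac{\|\boldsymbol\delta\|_2}{\sqrt2\,m_\alpha},\qquad\boldsymbol\delta=(\delta_1,\dots,\delta_d).$$

**Theorem 4.** *For all $d$ and $\alpha$, every scheme with acceptance probability $\alpha$ has $\rho(\phi)\ge\max\{1,(1-\alpha)D\}$. The form $\phi_{\boldsymbol\delta}$ with weights $\eta_j=\delta_j$ and acceptance probability $\alpha$ satisfies*
$$\rho(\phi_{\boldsymbol\delta})\le1+\frac D{1-\alpha}\le1+\frac{\sqrt{H_d}}{(1-\alpha)^2}.$$
*For fixed $\alpha$ and $d\to\infty$, both $\rho(\phi_{\boldsymbol\delta})$ and $\inf_{\pi(\phi)=\alpha}\rho(\phi)$ equal $(1+o(1))\sqrt{\log d}$.*

Therefore $\phi_{\boldsymbol\delta}$ is within a factor $1+(1-\alpha)^{-2}$ of optimal in every dimension, and it is asymptotically optimal. Its weights need only chi-squared probabilities, and they decay like $j^{-1/2}$. Unlike the Ridge and Euclidean weights, they depend on the rank of a principal component and not on its eigenvalue.

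For comparison, Mahalanobis Rerandomization has $\rho=\delta_1/\delta_d\sim\delta_1\sqrt{d/2}/m_\alpha$. PCA Rerandomization with $k<d$ has $\rho=\infty$.

## 5 Examples

**Three candidate dimensions.** The mentoring application of Schindl and Branson (2024) has $d=21$, and their two selection rules keep $8$ and $16$ principal components. For the nested subspaces of dimensions $8$, $16$ and $21$,
$$h=\tfrac88+\tfrac8{16}+\tfrac5{21}=\tfrac{73}{42}<1.74 .$$
At their choice $\alpha=0.01$, Theorem 2 gives one quadratic form that dominates both PCA designs and Mahalanobis Rerandomization. It needs at most $100^{73/42}\approx3000$ draws on average.

**An unknown subset of covariates.** Let $\mathcal V$ correspond to all subsets of at least $k$ covariates. Then $h=d/k$. In particular, acceptance probability $\alpha^2$ suffices to match Mahalanobis Rerandomization on every subset that contains at least half of the covariates.

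**No additional draws.** For $\alpha=0.01$ we have $m_\alpha\approx2.665$. With $d=1000$, Theorem 4 gives $\rho(\phi_{\boldsymbol\delta})\le3.8$. Inequality (8) in the supplementary material gives $\rho\ge8.3$ for Mahalanobis Rerandomization.

## 6 Discussion and Conclusion

No outcome-free quadratic form is best for every outcome, but the cost of matching the best ordered form can be determined. It is a factor of at most $H_d$ in the logarithm of the number of draws, or a factor of about $\sqrt{\log d}$ in variance reduction. Neither factor can be improved in general by leaving the class of quadratic forms. The proofs use the principal components only as an ordered orthonormal basis. They apply equally to covariates that have been ranked by an expert and then orthogonalized.

Two questions remain. The probability $\alpha^{H_d}$ can be small enough that the normal approximation requires a large sample, so finite-sample versions of Theorems 1 and 2 would be useful. It would also be interesting to find the cost of dominating $\mathcal O_\alpha$ in the length of confidence intervals at every level.

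---

# SUPPLEMENTARY MATERIAL

Appendix A collects four lemmas on truncated normal vectors. Appendix B proves the results of Section 4.

## A Auxiliary Results

Throughout, $Q=\sum_j\eta_jZ_j^2$ has nonnegative weights, not all zero. Its distribution function $F$ has a continuous positive density on $(0,\infty)$.

### A.1 Basic Properties

The following facts are standard; compare Branson and Shao (2021) and Liu et al. (2023).

**Lemma 1.**

*(a) Let $U\sim\chi^2_2$ be independent of $Q$. Then $\nu_j=\mathbb E[F(a-\eta_jU)]/F(a)$. In particular, $\nu_i\le\nu_j$ if and only if $\eta_i\ge\eta_j$.*

*(b) If $F(a)=\alpha$ and $\pi(\phi)\ge\alpha$, then $\sum_j\eta_j(\mathbf N_\phi)_{jj}\ge\sum_j\eta_j\nu_j$.*

*(c) If $\pi(\phi)\ge\alpha$ and $\dim V=k$, then $\mathrm{tr}(\mathbf P_V\mathbf N_\phi)\ge kv_k$. Moreover, $v_k\le v_{k+1}$ and $v_k\le\alpha^{2/k}$.*

**Proof.** (a) Multiplying the $\chi^2_1$ density by its argument gives the $\chi^2_3$ density. Hence $\mathbb E[Z_j^2\mathbb 1(Q\le a)]=\mathbb P(Q+\eta_jU\le a)$. The function $t\mapsto\mathbb E[F(a-tU)]$ is strictly decreasing on $[0,\infty)$ and does not depend on $j$.

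(b) Multiplying $\phi$ by $\alpha/\pi(\phi)$ does not change $\mathbf N_\phi$, so assume $\pi(\phi)=\alpha$. Now take expectations in $(Q-a)\{\phi(\mathbf Z)-\mathbb 1(Q\le a)\}\ge0$.

(c) The trace bound is (b) for $Q=\|\mathbf P_V\mathbf Z\|_2^2$, after a rotation. Applying it to Mahalanobis Rerandomization on $\mathbb R^{k+1}$ gives $v_k\le v_{k+1}$. For the last claim, apply it to $\phi(\mathbf z)=e^{-t\|\mathbf z\|_2^2/2}$ on $\mathbb R^k$, with $1+t=\alpha^{-2/k}$. This scheme has $\pi(\phi)=\alpha$ and $\mathbf N_\phi=\alpha^{2/k}\mathbf I_k$. ∎

### A.2 The Largest Acceptance Probability for Given Variances

For $\mathbf y\in(0,1]^r$, define
$$G_{\mathbf y}(\mathbf w)=\mathbb E\Big[\Big(1+\sum_{j=1}^rw_j(y_j-Z_j^2)\Big)_+\Big],\qquad\Pi(\mathbf y)=\inf_{\mathbf w\in[0,\infty)^r}G_{\mathbf y}(\mathbf w).$$
This is a multivariate version of the minimization formula for buffered probability (Mafusalov and Uryasev, 2018). It is closely related to zonoid depth (Koshevoy and Mosler, 1997). Let $I(y)=(y-1-\log y)/2$, and note that $I(y)\ge(1-y)^2/4$ on $(0,1]$.

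**Lemma 2.**

*(a) The infimum is attained, $\Pi$ is positive and continuous, and $\Pi(1,\dots,1)=1$.*

*(b) Suppose a scheme $\phi$, in any dimension, satisfies $\mathbf e_j^T\mathbf N_\phi\mathbf e_j\le y_j$ for orthonormal $\mathbf e_1,\dots,\mathbf e_r$. Then $\pi(\phi)\le\Pi(\mathbf y)$.*

*(c) Let $\mathbf y\in(0,1)^r$ and let $\mathbf w$ be a minimizer. Then $\mathbf w\ne\mathbf 0$. The form with weights $\mathbf w$ and threshold $1+\mathbf w^T\mathbf y$ has $\nu_j\le y_j$, with equality when $w_j>0$. Its mean slack is $1$ and its acceptance probability is $\Pi(\mathbf y)$.*

*(d) $\Pi(\mathbf y)\le\exp\{-\sum_jI(y_j)\}$.*

**Proof.** (a) We have $G_{\mathbf y}(\mathbf 0)=1$ and
$$G_{\mathbf y}(\mathbf w)\ge(1+\mathbf w^T\mathbf y/2)\,\mathbb P(Z_j^2\le y_j/2\text{ for all }j).$$
Locally in $\mathbf y$, we are therefore minimizing a positive, jointly continuous function over a fixed compact set. When $\mathbf y=(1,\dots,1)$, Jensen's inequality gives $G_{\mathbf y}\ge1$.

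(b) For every $\mathbf w\ge\mathbf 0$,
$$\pi(\phi)\le\mathbb E\Big[\phi(\mathbf Z)\Big(1+\sum_jw_j\{y_j-(\mathbf e_j^T\mathbf Z)^2\}\Big)\Big]\le G_{\mathbf y}(\mathbf w).$$

(c) Put $Q=\sum_jw_jZ_j^2$ and $a=1+\mathbf w^T\mathbf y$. Since $\mathbb P(Q=a)=0$, dominated convergence gives
$$\partial_jG_{\mathbf y}(\mathbf w)=\mathbb E[(y_j-Z_j^2)\mathbb 1(Q\le a)].$$
This is negative at $\mathbf w=\mathbf 0$, so the minimizer is nonzero. At a minimizer it is nonnegative, and it vanishes when $w_j>0$. This proves the claims about $\nu_j$. It follows that $\theta=a-\sum_jw_j\nu_j=1$ and $G_{\mathbf y}(\mathbf w)=\theta F(a)=F(a)$.

(d) Since $(1+x)_+\le e^x$, we have $G_{\mathbf y}(\mathbf w)\le\prod_je^{w_jy_j}(1+2w_j)^{-1/2}$. Take $1+2w_j=1/y_j$. ∎

### A.3 Concavity of the Mahalanobis Factor

The next lemma is elementary and may be known. We include a proof.

**Lemma 3.** *For every $k\ge1$, the function $g_k$ is concave on $(0,\infty)$, with $g_k(0+)=0$ and $0<g_k'\le1/(k+2)$. Consequently, $\Theta_k$ is an increasing bijection of $(0,\infty)$.*

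**Proof.** Let $s=k/2$. The series for the incomplete gamma function gives $g_k(2x)=1-f(x)$, where
$$f=1/M,\qquad M(x)=\sum_{n\ge0}\frac{x^n}{(s+1)\cdots(s+n)} .$$
Thus $f(0)=1$ and $f'<0$. Also $f'(0)=-1/(s+1)$ and $f''(0)=2/\{(s+1)^2(s+2)\}>0$.

Comparing coefficients shows that $xM'=(x-s)M+s$, so $xf'=(s-x)f-sf^2$. Differentiating twice,
$$xf'''=(s-2-x-2sf)f''-2f'(1+sf').\tag{3}$$
Suppose $f''$ has a first zero $x_0>0$. Then $f'''(x_0)\le0$. Since $f'$ increases on $[0,x_0]$, we also have $-1/(s+1)<f'(x_0)<0$. This makes the right side of (3) strictly positive at $x_0$, a contradiction. Hence $f''>0$ everywhere, and the claims follow. ∎

### A.4 Comparison with the Normal Distribution

Ehrhard's (1983) inequality states that, for convex sets $B_0,B_1$, standard Gaussian measure $\gamma$ and $t\in(0,1)$,
$$\Phi^{-1}\big(\gamma((1-t)B_0+tB_1)\big)\ge(1-t)\Phi^{-1}(\gamma(B_0))+t\,\Phi^{-1}(\gamma(B_1)).$$
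Applied to the sublevel sets of $Q$, it shows that $\Phi^{-1}\circ F$ is concave on $(0,\infty)$. Hence $F$ is log-concave, and $T=F^{-1}\circ\Phi$ is increasing, convex and continuously differentiable. Using this to control a lower tail by the variance follows Paouris and Valettas (2018).

If $\zeta\sim\mathcal N(0,1)$, then $T(\zeta)$ has the law of $Q$. Jensen's inequality gives $T(0)\le\mathbb E[Q]$, and so
$$\mathbb P(Q\le\mathbb E[Q])\ge1/2.\tag{4}$$

**Lemma 4.** *Let $F(a)=\alpha$, $z=\Phi^{-1}(\alpha)$ and $\sigma=\sqrt2\|\boldsymbol\eta\|_2$.*

*(a) $\nu_j\le\{1+2m_\alpha\eta_j/T'(z)\}^{-1}$, and $T'(z)\le\sigma/(1-\alpha)$.*

*(b) $\sum_j\eta_j(1-\nu_j)\le m_\alpha\sigma/(1-\alpha)$.*

*(c) If $\alpha$ is fixed and $\max_j\eta_j/\sigma\to0$, then $T'(z)/\sigma\to1$ and $\sum_j\eta_j(1-\nu_j)/\sigma\to m_\alpha$.*

**Proof.** The standard deviation of $Q$ is $\sigma$. Gaussian integration by parts and the Cauchy–Schwarz inequality give
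$$\mathbb E[T'(\zeta)]=\mathrm{Cov}(\zeta,T(\zeta))\le\sigma.\tag{5}$$

(a) Let $\kappa=F'(a)/F(a)$. Differentiating $F\circ T=\Phi$ gives $\kappa=m_\alpha/T'(z)$. By log-concavity, $F(a-u)\le F(a)e^{-\kappa u}$ for $u\ge0$. Lemma 1(a) then gives $\nu_j\le\mathbb E[e^{-\kappa\eta_jU}]=(1+2\kappa\eta_j)^{-1}$. Since $T'$ is nonnegative and nondecreasing, (5) gives $(1-\alpha)T'(z)\le\sigma$.

(b) Let $K(t)=\mathbb P(\zeta>t)-\mathbb P(\zeta>t\mid\zeta\le z)$. Then $K\ge0$, $\int K=m_\alpha$, and
$$\sum_j\eta_j(1-\nu_j)=\mathbb E[T(\zeta)]-\mathbb E[T(\zeta)\mid\zeta\le z]=\int T'(t)K(t)\,dt .$$
We claim that $\int_t^\infty K\le m_\alpha\mathbb P(\zeta>t)/(1-\alpha)$ for all $t$. For $t\le z$ this holds because $\mathbb P(\zeta>t)\ge1-\alpha$. For $t\ge z$, the ratio $\int_t^\infty K/\mathbb P(\zeta>t)$ equals $\mathbb E[\zeta-t\mid\zeta>t]$. This decreases in $t$, so it is at most its value at $z$.

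A nonnegative nondecreasing function is a mixture of a constant and indicators of right half-lines. The claim therefore gives $\int T'K\le m_\alpha\mathbb E[T'(\zeta)]/(1-\alpha)$. Now use (5).

(c) By Lyapunov's central limit theorem, $(Q-\mathbb E[Q])/\sigma$ converges in law to $\zeta$. Hence the convex functions $(T(t)-\mathbb E[Q])/\sigma$ converge pointwise to $t$, and their derivatives converge to $1$. These functions are bounded in $L^2(\gamma)$, so their conditional means given $\zeta\le z$ converge to $-m_\alpha$. ∎

## B Proofs from the Main Text

### B.1 Proof of Proposition 1

For an ordered form, Lemma 1(a) gives $\nu_1\le\cdots\le\nu_d$. By Lemma 1(c),
$$\nu_j\ge\frac1j\sum_{i\le j}\nu_i\ge v_j .$$
PCA Rerandomization with $j$ components has $\nu_j=v_j$ by definition. The remaining statements follow because every member of $\mathcal O_\alpha$ has a diagonal covariance matrix. ∎

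### B.2 Proof of Proposition 2

Rescale $Q$ and $a$ so that $\eta_j=1$. We first use the mixture representation of Robbins and Pitman (1949). For $\eta\ge1$ and $t\ge0$,
$$\frac{(1+2\eta t)^{-1/2}}{(1+2t)^{-1/2}}=\eta^{-1/2}\Big(1-\frac{1-1/\eta}{1+2t}\Big)^{-1/2}=\sum_{n\ge0}c_n(1+2t)^{-n},$$
where $c_n\ge0$ and $\sum_nc_n=1$. The right side is the Laplace transform of a nonnegative random variable. Thus $\eta\chi^2_1$ has the law of $\chi^2_1$ plus an independent nonnegative variable.

Apply this to $k$ of the weights that are at least $1$. We find that $Q$ has the law of $Y+S$, where $Y\sim\chi^2_k$ and $S\ge0$ are independent. Let $B$ have the conditional law of $a-S$ given $Y+S\le a$, so that $B>0$ almost surely. Conditioning on $S$ and using Lemma 1(a),
$$\theta=\mathbb E[\Theta_k(B)],\qquad\nu_j=\frac{\mathbb P(Y+U+S\le a)}{\mathbb P(Y+S\le a)}=\mathbb E[g_k(B)].$$

Let $c=g_k'(q)$. By Lemma 3, $kc<1$ and $g_k(B)-g_k(q)\le c(B-q)$. Substituting $x=\Theta_k(x)+kg_k(x)$ at $x=B$ and $x=q$ gives
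$$(1-kc)\{g_k(B)-g_k(q)\}\le c\{\Theta_k(B)-\Theta_k(q)\}.$$
The right side has expectation zero, so $\nu_j\le g_k(q)$. ∎

### B.3 Proof of Theorem 1

We prove the main estimate in a form that also covers Theorem 2.

**Lemma 5.** *Let $k_1\le\cdots\le k_r$ be positive integers such that $\#\{i:k_i\le k_j\}\ge k_j$ for every $j$. Put $h=\sum_j1/k_j$. Then $\Pi(v_{k_1},\dots,v_{k_r})\ge\alpha^h$ for all $\alpha\in(0,1)$.*

**Proof.** We now display the dependence on $\alpha$. Write $y_j(\alpha)=v_{k_j}(\alpha)$ and $P(\alpha)=\Pi(\mathbf y(\alpha))$. Differentiating $k\alpha v_k(\alpha)=\int_0^\alpha q_k(u)\,du$ gives
$$v_k'(\alpha)=\frac{\Theta_k(q_k(\alpha))}{k\alpha}.\tag{6}$$

Fix $\alpha$, and take the minimizer $\mathbf w$ and the form given by Lemma 2(c). We claim that
$$w_j\,\Theta_{k_j}(q_{k_j})\le1\qquad\text{for all }j.\tag{7}$$
We may assume $w_j>0$, so that $\nu_j=y_j$. If $k_i\le k_j$, then $\nu_i\le y_i\le y_j=\nu_j$, and Lemma 1(a) gives $w_i\ge w_j$. Thus at least $k_j$ weights are greater than or equal to $w_j$.

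The mean slack is $1$. Let $q$ solve $w_j\Theta_{k_j}(q)=1$. By Proposition 2,
$$g_{k_j}(q_{k_j})=\nu_j\le g_{k_j}(q).$$
Both $g_{k_j}$ and $\Theta_{k_j}$ are strictly increasing, so $q_{k_j}\le q$ and (7) follows.

For $\alpha'>\alpha$ we have $P(\alpha')\le G_{\mathbf y(\alpha')}(\mathbf w)$, with equality at $\alpha'=\alpha$. At $\mathbf y(\alpha)$, the gradient of $\mathbf y\mapsto G_{\mathbf y}(\mathbf w)$ is $F(a)\mathbf w=P(\alpha)\mathbf w$. By (6) and (7), the upper right Dini derivative of $P$ therefore satisfies
$$D^+P(\alpha)\le P(\alpha)\sum_jw_j\,\frac{\Theta_{k_j}(q_{k_j})}{k_j\alpha}\le\frac h\alpha P(\alpha).$$

The function $\log P(\alpha)-h\log\alpha$ is continuous by Lemma 2(a), and its upper right Dini derivative is nonpositive throughout $(0,1)$. It is therefore nonincreasing. As $\alpha\to1$, we have $\mathbf y(\alpha)\to(1,\dots,1)$, so the function tends to zero. Hence it is nonnegative. ∎

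**Proof of Theorem 1.** Apply Lemma 2 with $\mathbf y=(v_1,\dots,v_d)$. By Proposition 1 and Lemma 2(b), every dominating scheme has acceptance probability at most $\Pi(\mathbf y)$. The form in Lemma 2(c) dominates $\mathcal O_\alpha$ and attains this value, so $\pi_d(\alpha)=\Pi(\mathbf y)$.

If $i<j$ and $w_j^*>0$, then $\nu_i\le v_i\le v_j=\nu_j$, and hence $w_i^*\ge w_j^*$. The form is therefore ordered. Lemma 5 with $k_j=j$ gives the lower bound in (2).

For the upper bound, let $\ell=\log(1/\alpha)$, $J_k=kI(v_k)$ and $Y\sim\chi^2_k$. Since $kv_k\le q_k$, a change of scale gives
$$\alpha\ge\mathbb P(\chi_k^2\le kv_k)=e^{-J_k}\,\mathbb E\big[e^{-\delta_k(k-Y)/2}\,\mathbb 1(Y\le k)\big].$$
By (4), $\mathbb P(Y\le k)\ge1/2$. Thus $\mathbb E[k-Y\mid Y\le k]\le\mathbb E|Y-k|\le\sqrt{2k}$. Jensen's inequality and $J_k\ge k\delta_k^2/4$ now yield
$$\alpha\ge\tfrac12\exp\big(-J_k-\delta_k\sqrt{k/2}\big)\ge\tfrac12\exp\big(-J_k-\sqrt{2J_k}\big).$$
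It follows that $J_k\ge\ell-\sqrt{2\ell}-\log2$. Indeed, this is trivial if $J_k>\ell$, and otherwise we use $\sqrt{2J_k}\le\sqrt{2\ell}$. Finally, Lemma 2(d) gives
$$-\log\pi_d(\alpha)\ge\sum_{k=1}^d\frac{J_k}k\ge H_d\big(\ell-\sqrt{2\ell}-\log2\big).\qquad∎$$

### B.4 Proof of Theorem 2

The covariance matrices of the candidates need not commute. We handle this with the spectral order of Olson (1971).

**Lemma 6.** *Let $\mathbf e_1,\dots,\mathbf e_r$ be orthonormal, let $\mathbf y\in(0,1)^r$, and set $S_s=\mathrm{span}\{\mathbf e_j:y_j\le s\}$. There is a positive semi-definite quadratic form with acceptance probability $\Pi(\mathbf y)$ that dominates every $\psi$ satisfying $E_s(\psi)\subseteq S_s$ for all $s\in(0,1)$.*

**Proof.** Let $\phi$ be the form of Lemma 2(c) in the coordinates $\mathbf e_j^T\mathbf Z$. Each eigenvalue $\mu$ of $\mathbf N_\psi$ satisfies $1-\mu\le\int_0^1\mathbb 1(\mu\le s)\,ds$. Therefore
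$$\mathbf I_d-\mathbf N_\psi\preceq\int_0^1\mathbf P_{E_s(\psi)}\,ds\preceq\int_0^1\mathbf P_{S_s}\,ds=\sum_j(1-y_j)\mathbf e_j\mathbf e_j^T\preceq\mathbf I_d-\mathbf N_\phi.\qquad∎$$

**Proof of Theorem 2.** Let $W_k$ be the span of the members of $\mathcal V$ of dimension at most $k$, and let $r=r_d$. Choose orthonormal $\mathbf e_1,\dots,\mathbf e_r$ whose first $r_k$ elements span $W_k$ for each $k$. Put $k_j=\min\{k:r_k\ge j\}$ and $y_j=v_{k_j}$. Then $\sum_j1/k_j=h(\mathcal V)$.

Since $r_{k_j}>r_{k_j-1}$, some member of $\mathcal V$ has dimension exactly $k_j$. Hence $\#\{i:k_i\le k_j\}=r_{k_j}\ge k_j$. Lemma 5 gives $\Pi(\mathbf y)\ge\alpha^{h(\mathcal V)}$.

Let $\psi$ be adapted with $\pi(\psi)\ge\alpha$, and suppose $E_s(\psi)$ has dimension $k\ge1$. Then $E_s(\psi)\subseteq W_k$. Lemma 1(c) gives $ks\ge\mathrm{tr}(\mathbf P_{E_s(\psi)}\mathbf N_\psi)\ge kv_k$. For $j\le r_k$ we have $y_j\le v_k\le s$, and so $W_k\subseteq S_s$. Lemma 6 now proves the first statement.

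For the converse, successively extend a basis of $W_{k-1}$ to a basis of $W_k$ using unit vectors from $k$-dimensional members of $\mathcal V$. This gives linearly independent $\mathbf u_1,\dots,\mathbf u_r$, with $\mathbf u_j$ in a member of dimension $k_j$. Domination and Lemma 1(c) imply
$$\mathbf u_j^T\mathbf N_\phi\mathbf u_j\le v_{k_j}\le\alpha^{2/k_j}.$$
Let $\mathcal E$ be the event that $|\mathbf u_j^T\mathbf Z|\le\sqrt{2r}\,\alpha^{1/k_j}$ for all $j$. By Markov's inequality and a union bound, $\mathcal E$ has probability at least $1/2$ conditional on acceptance. Thus $\pi(\phi)\le2\mathbb P(\mathcal E)$. The vector $(\mathbf u_j^T\mathbf Z)_{j\le r}$ has a bounded density that does not depend on $\alpha$, so $2\mathbb P(\mathcal E)\le C_{\mathcal V}\alpha^{h(\mathcal V)}$. ∎

### B.5 Proof of Proposition 3

For $s\in(0,1)$, let $S_s=E_s(\psi_1)+\cdots+E_s(\psi_L)$. These subspaces increase with $s$, are right-continuous, and are zero for small $s$. Let $r$ be their largest dimension. If $r=0$, then every $\mathbf N_{\psi_i}\succeq\mathbf I_d$ and complete randomization suffices.

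Otherwise, put $y_j=\min\{s:\dim S_s\ge j\}$ for $j\le r$. Choose orthonormal vectors with $S_s=\mathrm{span}\{\mathbf e_j:y_j\le s\}$. Lemma 6 gives a form with acceptance probability $\Pi(\mathbf y)$ that dominates every $\psi_i$.

To bound $\Pi(\mathbf y)$, consider the scheme $\prod_i\psi_i(\mathbf z^{(i)})$ on $\mathbb R^{Ld}$. Its acceptance probability is $\prod_i\pi(\psi_i)$, and its covariance matrix is block diagonal with blocks $\mathbf N_{\psi_i}$. Since $\sum_i\dim E_{y_j}(\psi_i)\ge\dim S_{y_j}\ge j$, the $j$th smallest eigenvalue of this matrix is at most $y_j$. Lemma 2(b), applied to the corresponding eigenvectors, gives $\prod_i\pi(\psi_i)\le\Pi(\mathbf y)$. ∎

### B.6 Proof of Theorem 3

Parts (b) and (c) of Lemma 4, applied to $Q\sim\chi^2_k$, give
$$\delta_k\le\frac{m_\alpha}{1-\alpha}\sqrt{\frac2k},\qquad\delta_k\sim m_\alpha\sqrt{\frac2k}\quad(k\to\infty).\tag{8}$$
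Thus $\|\boldsymbol\delta\|_2^2\sim2m_\alpha^2\log d$. By Lemma 2(d),
$$\pi_d(\alpha)\le\exp(-\|\boldsymbol\delta\|_2^2/4)=d^{-m_\alpha^2/2+o(1)} .$$

For the reverse bound, take $\eta_j=\delta_j/v_j$. The function $u\mapsto(1-u)m_u$ decreases continuously from $\infty$ to $0$ on $(0,1)$. Choose the acceptance probability $\alpha'$ so that $(1-\alpha')m_{\alpha'}=\|\boldsymbol\eta\|_2/\sqrt2$. Lemma 4(a), applied at $\alpha'$, gives $\nu_j\le1/(1+\eta_j)=v_j$. By Proposition 1, this form dominates $\mathcal O_\alpha$.

Since $v_j\to1$, we have $\|\boldsymbol\eta\|_2^2\sim2m_\alpha^2\log d$, and so $\alpha'\to0$. The normal tail estimate $m_u^2\sim2\log(1/u)$ as $u\to0$ then gives
$$\log(1/\alpha')\sim\|\boldsymbol\eta\|_2^2/4\sim\tfrac12m_\alpha^2\log d .$$

Finally, Mahalanobis Rerandomization has $\mathbf N_\phi=c\,\mathbf I_d$ for a scalar $c$, and domination forces $c\le v_1$. By parts (b) and (d) of Lemma 2, $\pi(\phi)\le\Pi(v_1,\dots,v_1)\le\exp(-d\delta_1^2/4)$. ∎

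### B.7 Proof of Theorem 4

Let $\nu_j$, $T$ and $\sigma=\sqrt2\|\boldsymbol\delta\|_2$ refer to $\phi_{\boldsymbol\delta}$, so that $D=\sigma/(2m_\alpha)$. By (8), $D\le\sqrt{H_d}/(1-\alpha)$, and $D\sim\sqrt{\log d}$ for fixed $\alpha$. Since $\delta_j\le1$ and $\sigma\to\infty$, Lemma 4(c) applies as $d\to\infty$.

*Lower bound.* Let $\pi(\phi)=\alpha$ and $\rho=\rho(\phi)<\infty$. Take $\mathbf b$ to be the $j$th coordinate vector and compare with PCA Rerandomization on $j$ components. This gives
$$\delta_j\le\rho\{1-(\mathbf N_\phi)_{jj}\}.$$
For $j=1$, Lemma 1(c) shows that $\rho\ge1$. Multiplying by $\delta_j$, summing over $j$ and using Lemma 1(b),
$$\frac{\sigma^2}2=\|\boldsymbol\delta\|_2^2\le\rho\sum_j\delta_j(1-\nu_j).$$
Lemma 4(b) gives $\rho\ge(1-\alpha)D$. Lemma 4(c) gives $\rho\ge(1-o(1))D$, uniformly over $\phi$.

*Upper bound.* By Proposition 1, every $\psi\in\mathcal O_\alpha$ has $\Delta_{\mathbf b}(\psi)\le\sum_j\delta_jb_j^2$. Therefore, by Lemma 4(a),
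$$\rho(\phi_{\boldsymbol\delta})\le\max_j\frac{\delta_j}{1-\nu_j}\le\max_j\Big\{\delta_j+\frac{T'(z)}{2m_\alpha}\Big\}\le1+D\,\frac{T'(z)}\sigma .$$
The ratio $T'(z)/\sigma$ is at most $1/(1-\alpha)$ by Lemma 4(a), and it tends to $1$ by Lemma 4(c). This proves both the finite-$d$ bound and the asymptotic statement. ∎
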